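\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{algo}[prop]{Algorithm}
\newtheorem{assumption}{Assumption}
\newenvironment{Proof}[1][Proof]{\par\medskip\noindent{\em #1.} }{\hfill$\square$\par\medbreak}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\op}{{\rm op}}

\title{Sharp dimension-free Krylov inequalities and error bounds for probabilistic schemes for path-dependent partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
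Probabilistic and deep learning schemes for fully nonlinear Path-Dependent Partial Differential Equations (PPDEs) sample their errors along a Brownian motion, whereas these errors propagate along a process with a different volatility. In this paper, we find the exact range of $L^p$ norms in which this change of measure can be made. For martingales whose diffusion matrix satisfies $\tr a-d-\log\det a\le\kappa$, Krylov's inequality ($p>1$) and the reverse inequality behind the weak Harnack estimate ($p<1$) hold with respect to the Gaussian measure if and only if $p-1-\log p>\kappa$. The constant is explicit and does not depend on the dimension $d$, and the proof uses optimal partial transport. We deduce that, under a strict monotonicity condition, the Fahim--Touzi--Warin scheme with time step $h$ has error $O(\sqrt d\,h^\alpha)$ for PPDEs with Lipschitz data. No convexity or smoothness is required, and $\alpha>0$ is independent of $d$. We also bound the error of its deep learning implementation, uniformly in $d$, and polynomially in the number of time steps when the path is observed at a fixed number of dates.
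\end{abstract}

\section{Introduction}
Non-Markovian control problems and differential games lead to fully nonlinear PPDEs
\begin{equation}
\label{ppde}
\begin{cases}
\displaystyle
\partial_tu+b\cdot\partial_\omega u+\frac12\sigma\sigma^\top:\partial^2_{\omega\omega}u
+F\big(\cdot,u,\sigma^\top\partial_\omega u,\sigma^\top\partial^2_{\omega\omega}u\,\sigma\big)=0,
\medskip\\
u(T,\omega)=g(\omega),
\end{cases}
\end{equation}
in which the solution and the coefficients depend on a time $t\in[0,T]$ and a continuous $\real^d$-valued path $\omega$. We refer to \citet{peng} and \citet{etz} for the path derivatives and the notion of viscosity solution.

\medskip

The probabilistic scheme of \citet{ftw} has been extended to \eqref{ppde} in \citet{rentan}, and implemented with neural networks in \citet{np}. The analysis in this last paper leaves open the size of both the discretization error and the learning error.

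\medskip

Regarding the discretization error, \citet{np} point out that no rate is known for \eqref{ppde} without smoothness conditions. Rates are available for smooth solutions, see \citet{zz}, and for classes of control problems, where $F$ is convex, see \citet{dolinsky} and \citet{tan}. For nonconvex uniformly elliptic or parabolic PDEs, algebraic rates have been obtained for finite difference schemes in \citet{cs}, \citet{krylov15} and \citet{turanova}, with exponents that depend on $d$.

\medskip

Regarding the learning error, Proposition~4.2 in \citet{np} multiplies the training loss by a factor of order $(Cd^2)^{N}$, where $N$ is the number of time steps. For semilinear PDEs the corresponding factor is of order $N$, see \citet{hpw}. A residual method for fully nonlinear PDEs has recently been analyzed in \citet{zhaolong}.

\medskip

The two difficulties have a common origin. Errors propagate along the process generated by the linearized equation, and the law of this process is in general singular with respect to the Wiener measure when $F$ depends on the Hessian. Its occupation measure can still be bounded from above by Krylov's inequality, see \citet{krylov80}, and from below by the estimates of \citet{ks}, see also \citet{fs}. However, the exponents and constants in these results deteriorate with $d$.

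\medskip

In this paper, we determine the optimal exponents in both bounds when the reference measure is that of a Brownian motion $B$. Let $X$ be a continuous martingale started at $0$, whose diffusion matrix $a_t$ is an arbitrary adapted process such that
\[
\tr a_t-d-\log\det a_t\le\kappa .
\]
The left-hand side is twice the relative entropy of $N(0,a_t)$ with respect to $N(0,I_d)$. Let $p_-\le1\le p_+$ be the roots of $p-1-\log p=\kappa$. Theorem~\ref{main} states that, for $f\ge0$,
\[
\frac1T\int_0^T\E[f(t,X_t)]dt\le C_{p,\kappa}\left(\frac1T\int_0^T\E[f(t,B_t)^p]dt\right)^{1/p},\qquad p>p_+,
\]
and that the reverse inequality holds for $0<p<p_-$. The constant $C_{p,\kappa}$ is explicit and depends only on $p$ and $\kappa$. In every dimension, neither range of exponents can be enlarged.

\medskip

The proof replaces the Calder\'on--Zygmund decomposition at a level $\ell$ by the optimal partial transport between the law of $X_t$ and $\ell$ times the law of $B_t$. The structure of this transport problem is known from \citet{cm} and \citet{dmsv}. Our computation of its time derivative follows the transport proofs of Gaussian inequalities in \citet{cordero} and the evolution variational inequality of \citet{ags}. A different proof of the elliptic weak Harnack inequality without covering arguments, in a fixed dimension, is due to \citet{mooney}. The equation defining $p_+$ also appears in the sharp Gehring lemma for weights on the real line, see Theorem~1.6 in \citet{br}, and the last step of our proof is a computation of that type. Dimension-free density bounds for perturbations of the drift can be found in \citet{bks}.

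\medskip

We then return to the two errors. Theorem~\ref{rate} bounds the discretization error by $C\sqrt d\,h^\alpha$ for nonconvex PPDEs with Lipschitz data, where $C$ and $\alpha$ are independent of $d$. Its proof uses both inequalities of Theorem~\ref{main}. Theorem~\ref{deep} replaces the factor $(Cd^2)^N$ by one which is independent of $d$, and polynomial in $N$ when the path enters through a fixed number of dates.

\medskip

Section~\ref{s2} contains the sharp inequalities, which are transferred to the probabilistic scheme in Section~\ref{s3}. The rate of convergence is derived in Section~\ref{s4} and the learning error is treated in Section~\ref{s5}. The examples of Section~\ref{s6} show the role of our assumptions. Auxiliary proofs are gathered in the appendix.

\section{Sharp Krylov inequalities}
\label{s2}
We denote by $(B_t)_{t\ge0}$ a standard Brownian motion in $\real^d$, by $G$ a standard Gaussian vector, and we let $P_tf(x):=\E[f(x+\sqrt tG)]$. We write $A:A':=\tr(AA')$ on the space $\mathbb S^d$ of symmetric matrices, and $\|\cdot\|_F$, $\|\cdot\|_\op$ for the Frobenius and operator norms. For a number $x>0$ and a positive definite matrix $a$, let
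\[
\Lambda(x):=x-1-\log x,\qquad \Lambda(a):=\tr a-d-\log\det a .
\]
Up to constants independent of $d$, a bound on $\Lambda(a)$ is equivalent to a positive lower bound on $a$ together with a bound on $\|a-I_d\|_F$. Given $\kappa\ge0$, the function
\[
{\cal M}(\gamma):=\max\{a:\gamma\ \mid\ \Lambda(a)\le\kappa\},\qquad\gamma\in\mathbb S^d,
\]
is convex and nondecreasing. Since $\Lambda(a^{1/2}Ma^{1/2})\ge0$, it satisfies
\begin{equation}
\label{logdet}
{\cal M}(I_d-M)\le\kappa-\log\det M\qquad\mbox{for all positive definite }M.
\end{equation}

\begin{definition}
A process $(X_t)_{t\in[0,T]}$ with $X_0=0$, continuous in $L^2$, is $\kappa$-admissible if
\begin{equation}
\label{adm}
\E[\varphi(X_t)]-\E[\varphi(X_s)]\le\frac12\int_s^t\E\big[{\cal M}(D^2\varphi(X_r))\big]dr,\qquad0\le s\le t\le T,
\end{equation}
for every smooth function $\varphi$ whose derivatives of order at least two are bounded.
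\end{definition}
By It\^o's formula, $X_t=\int_0^t\sigma_sdB_s$ is $\kappa$-admissible for any progressively measurable $\sigma$ such that $\Lambda(\sigma_t\sigma_t^\top)\le\kappa$. For $p>0$ we let
\[
\|f\|_p:=\left(\frac1T\int_0^T\E[|f(t,B_t)|^p]dt\right)^{1/p}.
\]

\begin{theorem}
\label{main}
Let $d\ge1$, $\kappa\ge0$, and $p>0$ with $p\ne1$.
\begin{enumerate}[i)]
\item If $\Lambda(p)>\kappa$, then for every $\kappa$-admissible process $X$ and Borel function $f\ge0$ we have
\begin{align}
\label{upper}
\frac1T\int_0^T\E[f(t,X_t)]dt&\le C_{p,\kappa}\|f\|_p\qquad\mbox{if }p>1,\\
\label{lower}
\frac1T\int_0^T\E[f(t,X_t)]dt&\ge C_{p,\kappa}\|f\|_p\qquad\mbox{if }p<1,
\end{align}
where
\[
C_{p,\kappa}:=\frac1p\left(2+\frac{2(p-1)^2}{\Lambda(p)-\kappa}\right)^{1-1/p}.
\]
\item If $\Lambda(p)\le\kappa$, then there is a $\kappa$-admissible martingale for which the corresponding inequality fails with any constant in $(0,\infty)$.
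\end{enumerate}
\end{theorem}
In analytic terms, let $a(t,x)$ be Borel with $\Lambda(a)\le\kappa$, let ${\cal L}:=\partial_t+\frac12a:D^2$, and let $v\in C^{1,2}_b$. The operator ${\cal L}$ admits a diffusion in the weak sense, see \S~2.6 of \citet{krylov80}. By It\^o's formula, \eqref{upper} gives the maximum principle $|v(0,0)|\le TC_{p,\kappa}\|{\cal L}v\|_p$ when $v(T,\cdot)=0$. Similarly, \eqref{lower} gives the weak Harnack inequality $C_{p,\kappa}\|v\|_p\le v(0,0)$ when $v\ge0$ and ${\cal L}v\le0$. The mean square norm $p=2$ is allowed in \eqref{upper} exactly when $\kappa<1-\log2$. The time average cannot be removed, since the law of $X_T$ may be singular, see \citet{fk}.

\medskip

The proof of Theorem~\ref{main} uses the partial transport cost
\[
W(\mu,\nu):=\inf_\pi\frac12\int|x-y|^2\pi(dx,dy)
\]
between finite measures $\mu,\nu$ on $\real^d$. Here, $\pi$ runs over the measures of mass $\min(\mu(\real^d),\nu(\real^d))$ whose marginals are bounded above by $\mu$ and $\nu$. The next two lemmas are proved in Appendix~\ref{app}.

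\begin{lemma}
\label{partial}
Assume that $\mu$ and $\nu$ have positive densities and finite second moments. There exist a minimizer $\pi$, an open set $U$, and real-valued functions $\phi\in L^1(\mu)$, $\chi\in L^1(\nu)$, such that $|x|^2/2-\phi(x)$ and $|y|^2/2-\chi(y)$ are convex and the following holds.
\begin{enumerate}[i)]
\item We have $W(\mu',\nu')\ge\int\phi\,d\mu'+\int\chi\,d\nu'$ whenever $\mu',\nu'$ have the same masses as $\mu,\nu$ and the integrals are finite, with equality for $(\mu',\nu')=(\mu,\nu)$.
\item We have $\nabla\phi(x)=x-y=-\nabla\chi(y)$ for $\pi$-a.e. $(x,y)$.
\item The functions $\phi,\chi$ vanish outside $U$, and $x=y$ holds $\pi$-a.e. outside $U\times U$. The restriction of $\pi$ to $U\times U$ has marginals $\mu_{|U}$ and $\nu_{|U}$.
\item Outside $U$ we have $\mu\le\nu$ if $\mu(\real^d)<\nu(\real^d)$, and $\mu\ge\nu$ if $\mu(\real^d)>\nu(\real^d)$. If the masses are equal, then $U=\real^d$.
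\end{enumerate}
\end{lemma}

Let $X$ be $\kappa$-admissible and fix $\eta>0$. For $t\in[\eta,T+\eta]$, let $\mu_t$ be the law of $X_{t-\eta}+\sqrt\eta G$, with $G$ independent of $X$, and let
\[
\nu_t:=N(0,tI_d),\qquad w_t:=\frac{d\mu_t}{d\nu_t}.
\]
The Lebesgue density of $\mu_t$ is positive, bounded and continuous in $(t,x)$. As $\mu_t$ has a finite second moment, we have $\log w_t\in L^1(\mu_t)$. Hessians of semiconcave functions are understood in the almost everywhere sense of Alexandrov.

\begin{lemma}
\label{test}
Let $t\in(\eta,T+\eta]$, and let $\phi\in L^1(\mu_t)$ be real-valued with $|x|^2/2-\phi(x)$ convex. Then $\phi\in L^1(\mu_s)$ for $s\in[\eta,t]$, and
\[
\limsup_{s\uparrow t}\frac1{t-s}\int\phi\,d(\mu_t-\mu_s)\le\frac12\int{\cal M}(D^2\phi)d\mu_t .
\]
\end{lemma}

The key estimate is an entropy inequality localized on the set where mass is moved. We write $\partial^-$ for the upper left Dini derivative.

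\begin{prop}
\label{evi}
Let $\ell>0$. The function $W_\ell(t):=W(\mu_t,\ell\nu_t)$ is continuous and $W_\ell(\eta)=0$. For $t>\eta$, if $U$ is the set associated to $(\mu_t,\ell\nu_t)$ by Lemma~\ref{partial}, then
\begin{equation}
\label{key}
\partial^-\left(\frac{2W_\ell(t)}{\sqrt t}\right)\le\frac1{\sqrt t}\int_U\left(\kappa-\log\frac{w_t}\ell\right)d\mu_t .
\end{equation}
\end{prop}
\begin{Proof}
We have $W_\ell(\eta)=0$ because $\mu_\eta=\nu_\eta$. Moving the two coordinates of an optimal plan at time $t$ along couplings of $(\mu_t,\mu_s)$ and $(\nu_t,\nu_s)$ gives a competitor at time $s$. Hence
\[
\big|\sqrt{2W_\ell(s)}-\sqrt{2W_\ell(t)}\big|\le\|X_{s-\eta}-X_{t-\eta}\|_{L^2}+\sqrt{\ell d|t-s|},
\]
which shows continuity. Next, fix $t$ and let $\pi,\phi,\chi$ be given by Lemma~\ref{partial}. By Lemma~\ref{test}, applied to $X$ and to $B$, the functions $\phi$ and $\chi$ are integrable at all earlier times $s$. Therefore
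\begin{equation}
\label{envelope}
W_\ell(t)-W_\ell(s)\le\int\phi\,d(\mu_t-\mu_s)+\ell\int\chi\,d(\nu_t-\nu_s).
\end{equation}
The function $r\mapsto r^2|G|^2/2-\chi(rG)$ is convex. By monotone convergence of its difference quotients, the left derivative of $s\mapsto\ell\int\chi\,d\nu_s$ at $t$ equals
\begin{equation}
\label{gside}
\frac\ell{2t}\int y\cdot\nabla\chi(y)\nu_t(dy)=\frac1{2t}\int y\cdot(y-x)\pi(dx,dy),
\end{equation}
where we used Lemma~\ref{partial}-$ii)$, $iii)$ and the fact that $\nabla\chi=0$ a.e. outside $U$.

The map $x\mapsto y=x-\nabla\phi(x)$ is the gradient of a convex function and sends $\mu_{t|U}$ to $\ell\nu_{t|U}$. By the Jacobian equation, see Theorem~4.4 in \citet{mccann}, the ratio of the density of $\mu_t$ at $x$ to that of $\ell\nu_t$ at $y$ equals $\det(I_d-D^2\phi(x))$ for a.e. $x\in U$, i.e.
\[
\log\det(I_d-D^2\phi(x))=\log\frac{w_t(x)}\ell-\frac{|x|^2-|y|^2}{2t}.
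\]
Outside $U$ we have $\phi=0$, hence $D^2\phi=0$ a.e. Thus, \eqref{logdet} yields
\begin{equation}
\label{mside}
\int{\cal M}(D^2\phi)d\mu_t\le\int_U\left(\kappa-\log\frac{w_t}\ell\right)d\mu_t+\frac1{2t}\int(|x|^2-|y|^2)\pi(dx,dy).
\end{equation}
Since $|x|^2-|y|^2+2y\cdot(y-x)=|x-y|^2$, Lemma~\ref{test} and \eqref{envelope}--\eqref{mside} show that
\[
2\partial^-W_\ell(t)\le\int_U\left(\kappa-\log\frac{w_t}\ell\right)d\mu_t+\frac{W_\ell(t)}t,
\]
which is \eqref{key}.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{main}]
Let $p':=p/(p-1)$, which is negative when $p<1$.

\noindent$i)$ Let $\bar\nu$ be the probability measure on $[\eta,T+\eta]\times\real^d$ proportional to $t^{-1/2}dt\,\nu_t(dx)$. We have $\int w\,d\bar\nu=1$.

\smallskip\noindent{\em Step 1: level inequalities.} The strictly convex function
\[
\psi(r):=r\log r-\kappa r+c(1-r),\qquad c:=\frac{\kappa+\log p}{p-1},
\]
satisfies $\psi(1/p)=0$ and $\psi(1)\le0$. Let $J$ be the component of $(0,\infty)\setminus\{1/p\}$ that contains $1$, and set $\psi_*:=\psi{\bf1}_J$. By convexity, $\psi\ge0$ outside $J$ and $\psi\le0$ between $1/p$ and $1$.

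Take $\ell>1$ if $p>1$, and $\ell<1$ if $p<1$. By Lemma~\ref{partial}-$iv)$ we have $\psi_*(w_t/\ell)\le0$ a.e. outside $U$. Using $\psi_*\le\psi$ and $\mu_t(U)=\ell\nu_t(U)$, we find
\[
\ell\int\psi_*(w_t/\ell)d\nu_t\le\ell\int_U\psi(w_t/\ell)d\nu_t=\int_U\left(\log\frac{w_t}\ell-\kappa\right)d\mu_t\le-\sqrt t\,\partial^-\left(\frac{2W_\ell(t)}{\sqrt t}\right).
\]
As $\psi_*$ is bounded below, the continuous function $2W_\ell(t)/\sqrt t$ has a Dini derivative bounded above. It is thus the sum of a linear function and a nonincreasing one, and its increment is at most the integral of its a.e. derivative. This increment is nonnegative because $W_\ell(\eta)=0$. This gives the first of the inequalities
\begin{equation}
\label{levels}
\int\psi_*(w/\ell)d\bar\nu\le0\quad\mbox{whenever }\ell^{p'}>1,\qquad\quad\int w\log w\,d\bar\nu\le\kappa .
\end{equation}
The second one follows in the same way from \eqref{key} with $\ell=1$ and $U=\real^d$.

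\smallskip\noindent{\em Step 2: integration over the levels.} Let $I(z):=\int_0^z\psi_*(v^{1/p'})v^{-2}dv$, and note that $v^{1/p'}\in J$ if and only if $v>p^{-p'}$. From $\int_1^\infty v^{-1-1/p}dv=p$ and $\int_1^\infty v^{-1-1/p}\log v\,dv=p^2$ we get, for $r>0$ and $z=r^{p'}$,
\begin{equation}
\label{tail}
z\int_z^\infty\psi(v^{1/p'})\frac{dv}{v^2}=pr(\log r+p-1-\kappa-c)+c .
\end{equation}
Taking $r=1/p$ shows that $I(\infty)=p^{p'}(\Lambda(p)-\kappa)>0$. By convexity of $\psi$, the bounded function $I$ is first nonincreasing and then nondecreasing. Hence $I(z)=\max_{[0,z]}I$ for $z$ large enough, and
\[
\int_1^L\psi_*\big((z/v)^{1/p'}\big)dv=z\big(I(z)-I(z/L)\big)
\]
is bounded below uniformly in $z>0$ and $L>1$. We integrate the first inequality in \eqref{levels} over $v=\ell^{p'}\in(1,L)$ and let $L\to\infty$. By Fatou's lemma,
\[
\int w^{p'}I(w^{p'})d\bar\nu\le0 .
\]
Since $\psi_*\le\psi$, the quantity $z(I(\infty)-I(z))$ is at most \eqref{tail}. Together with the second inequality in \eqref{levels}, this gives
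\[
I(\infty)\int w^{p'}d\bar\nu\le p(p-1-c)+c=(p-1)^2+\Lambda(p)-\kappa .
\]
The density of the time marginal of $\bar\nu$ is at least $1/(2T)$, so that
\begin{equation}
\label{renyi}
\frac1T\int_\eta^{T+\eta}\int w_t^{p'}d\nu_t\,dt\le2p^{-p'}\left(1+\frac{(p-1)^2}{\Lambda(p)-\kappa}\right)=C_{p,\kappa}^{p'}.
\end{equation}

\smallskip\noindent{\em Step 3: conclusion.} By H\"older's inequality if $p>1$, and by its reverse form if $p<1$, \eqref{renyi} implies \eqref{upper} and \eqref{lower} with $X_t$ and $B_t$ replaced by $X_t+\sqrt\eta G$ and $B_{t+\eta}$. For $f$ bounded and continuous we let $\eta\to0$. Bounded Borel functions are then obtained by approximation in $L^1$ of the sum of the two occupation measures, and the general case by monotone convergence.

\medskip
\noindent$ii)$ The martingale $X=(\sqrt pB^1,B^2,\ldots,B^d)$ is $\kappa$-admissible. The density of its law at time $t$ with respect to $\nu_t$ is $w_t(x)=p^{-1/2}e^{x_1^2/(2tp')}$. For $f=w^{p'-1}{\bf1}_{\{|x_1|\le R\sqrt t\}}$, both $T^{-1}\int_0^T\E[f(t,X_t)]dt$ and $\|f\|_p^p$ are equal to $Z:=2Rp^{-p'/2}/\sqrt{2\pi}$. As $R\to\infty$, the ratio $Z^{1-1/p}$ tends to infinity if $p>1$, and to zero if $p<1$.
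\end{Proof}

\section{Probabilistic scheme}
\label{s3}
Let $\Omega$ be the set of continuous paths $\omega:[0,T]\to\real^d$ started at $x_0$, with the supremum norm $\|\omega\|$, and let
\[
{\bf d}((t,\omega),(t',\omega')):=|t-t'|^{1/2}+\|\omega_{t\wedge\cdot}-\omega'_{t'\wedge\cdot}\|.
\]

\begin{assumption}
\label{hyp}
There exist $K\ge1$ and $\tau\in(0,1)$ such that:
\begin{enumerate}[i)]
\item $b$, $\sigma$ and $F(\cdot,y,z,\gamma)$ are $K$-Lipschitz for ${\bf d}$, using the Frobenius norm for $\sigma$. The matrix $\sigma$ is invertible, $\|\sigma\|_\op\le K$, and $|b|\le K\sqrt d$.
\item $g$ is $K$-Lipschitz on $\Omega$, $|g|\le K$, and $|F(\cdot,0,0,0)|\le K$.
\item $F(t,\omega,\cdot)$ is Lipschitz on $\real\times\real^d\times\mathbb S^d$, and its partial derivatives satisfy a.e.
\[
|F_y|\le K,\qquad F_\gamma\ge0,\qquad\tr F_\gamma\le\tau,\qquad F_zF_z^\top\le KF_\gamma .
\]
\end{enumerate}
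\end{assumption}
Compared to \citet{np}, we ask in addition for bounded coefficients and for time regularity of $F$. We also impose a strict form of the condition $\tr F_\gamma\le1$ under which the scheme is monotone, see the proof of Lemma~3.12 in \citet{ftw} and Section~\ref{tracecond} below.

\medskip

Let $h=T/N$ and $G_i:=(B_{ih}-B_{(i-1)h})/\sqrt h$, and let $\E_i$ denote integration over $G_{i+1},\ldots,G_N$. The Euler path $X^\pi\in\Omega$ is linear between grid points and satisfies
\[
X^\pi_{(i+1)h}=X^\pi_{ih}+b(ih,X^\pi)h+\sigma(ih,X^\pi)\sqrt hG_{i+1}.
\]
For a bounded Borel function $V$ of $(G_1,\ldots,G_{i+1})$ we set
\[
\mathbb T_iV:=\E_i[V]+hF\big(ih,X^\pi,\E_i[VH_{i+1}]\big),\qquad
H_i:=\left(1,\frac{G_i}{\sqrt h},\frac{G_iG_i^\top-I_d}h\right).
\]
The scheme is
\begin{equation}
\label{scheme}
Y_N=g(X^\pi),\qquad Y_i=\mathbb T_iY_{i+1},\qquad u^h(0,x_0):=Y_0 .
\end{equation}
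If \eqref{ppde} satisfies the comparison principle for bounded uniformly continuous viscosity sub- and supersolutions, then
\begin{equation}
\label{conv}
\lim_{h\to0}u^h(0,x_0)=u(0,x_0),
\end{equation}
where $u$ is its viscosity solution, see Theorem~3.9 and Proposition~4.9 in \citet{rentan}. We use this fact only to identify the limit.

\medskip

We fix $\tau'\in(\tau,1)$, and assume from now on that $h$ is small enough to have
\begin{equation}
\label{small}
2Kh\le1-\tau',\qquad\frac\tau{1-Kh}\le\frac{\tau+\tau'}2 .
\end{equation}
The letters $C,c$ denote positive constants that depend only on $K,T,\tau,\tau'$ and on the exponents involved. They never depend on $d$ or $h$.

\begin{definition}
A move of duration $h'\le h$ is an increment $\sqrt{h'}\,G'$, where $G'$ has the density
\[
k(x)=1+\sqrt{h'}\,\beta\cdot x+A:(xx^\top-I_d),\qquad A\ge0,\quad\tr A\le\tau',\quad\beta\beta^\top\le2KA,
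\]
with respect to $N(0,I_d)$. A chain is a sequence $(\xi_i)_{i\ge0}$ with $\xi_0=0$ which goes from $\xi_i$ to $\xi_{i+1}$ by one move of duration $h$ or by two moves of duration $h/2$. This choice is made at time $ih$, possibly at random, and the parameters $(\beta,A)$ of each move may depend on the whole past.
\end{definition}
Let $\zeta(x):=1+A:(xx^\top-I_d)$. From $\zeta(x)\ge1-\tau'+x^\top Ax\ge2\sqrt{(1-\tau')x^\top Ax}$ and Minkowski's inequality, we obtain
\begin{equation}
\label{weights}
|k-\zeta|\le\frac12\sqrt{\frac{2Kh}{1-\tau'}}\,\zeta\le\frac\zeta2,\qquad k\ge\frac{1-\tau'}2,\qquad\E[k(G)^r]\le C_r,\quad r\ge1 .
\end{equation}
In particular, $k$ is indeed a probability density.

\medskip

The constraints in Assumption~\ref{hyp}-$iii)$ define a compact convex set. An increment of $F$ in $(y,z,\gamma)$ is therefore the product of the increment of its argument with an element $(c_0,\beta_0,A_0)$ of this set, which can be chosen measurably. Consequently,
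\begin{equation}
\label{lin}
\mathbb T_iV-\mathbb T_iV'=(1+hc_0)\E_i[(V-V')k(G_{i+1})],\qquad|c_0|\le K,
\end{equation}
where $k$ has parameters $(\beta,A)=(\beta_0,A_0)/(1+hc_0)$, and $\tr A\le(\tau+\tau')/2$ by \eqref{small}. Iterating \eqref{lin} gives the following lemma, which only uses Assumption~\ref{hyp}-$iii)$.

\begin{lemma}
\label{stab}
Let $V_i,V_i'$ be bounded Borel functions and $e_i\ge0$ be Borel functions of $(G_1,\ldots,G_i)$, such that $|V_i-V'_i|\le|\mathbb T_iV_{i+1}-\mathbb T_iV'_{i+1}|+e_i$ for $i<N$. Then there is a law $\Q$ under which $(B_{ih})_{i\le N}$ is a chain with moves of duration $h$, and
\[
|V_i-V_i'|\le e^{KT}\E_i^\Q\Bigg[|V_N-V_N'|+\sum_{j=i}^{N-1}e_j\Bigg].
\]
\end{lemma}
Taking $V'=0$ shows that $|Y_i|\le R:=e^{KT}K(1+T)$. Next, we transfer Theorem~\ref{main} to chains.

\begin{prop}
\label{discrete}
Let $p>(1+\tau')/(1-\tau')$. There exists $q\in(0,1)$, depending only on $\tau'$, such that for every chain, every $n\ge1$ with $(n-1)h\le T$, and all Borel functions $f_i\ge0$,
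\[
c\left(\frac1n\sum_{i=0}^{n-1}\E[f_i(B_{ih})^q]\right)^{1/q}\le\frac1n\sum_{i=0}^{n-1}\E[f_i(\xi_i)]\le C\left(\frac1n\sum_{i=0}^{n-1}\E[f_i(B_{ih})^p]\right)^{1/p}.
\]
\end{prop}
\begin{Proof}
The term $i=0$ satisfies both bounds, so we may assume that $f_0=0$ and $n\ge2$.

We first remove the drift. The density of the chain with respect to the chain in which all $\beta$ are set to zero is the product of the ratios $k/\zeta$. Under the latter law, $k/\zeta-1$ is conditionally centered, and it is bounded by $\min(1/2,C\sqrt h)$ by \eqref{weights}. Every real power of the density thus has expectation at most $(1+Ch)^{2n}\le C$. By H\"older's inequality it suffices to treat the case $\beta=0$, since the range of $p$ is open and $q$ can be halved.

If a move $\sqrt{h'}G'$ starts from $x$ at time $t'$, we set $X_{t'+s}:=x+\sqrt sG'$, $s\in[0,h']$. Let $\E'$ be the conditional expectation at the start of this move. Gaussian integration by parts gives $\E'[\varphi(X_{t'+s})]=P_s\varphi(x)+sA:P_sD^2\varphi(x)$. Differentiating, and applying the same identity to $\Delta\varphi$, we find
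\[
\frac d{ds}\E'[\varphi(X_{t'+s})]=\frac12\E'\left[\left(I_d+\frac{2A}{\zeta(G')}\right):D^2\varphi(X_{t'+s})\right].
\]
The matrix $2A/\zeta$ is nonnegative with trace at most $2\tau'/(1-\tau')$, and $\Lambda(1+\cdot)$ is increasing and superadditive on $\real_+$. Hence $X$ is $\kappa$-admissible on $[0,(n-1)h]$, with
\[
\kappa:=\Lambda\left(\frac{1+\tau'}{1-\tau'}\right).
\]

Now consider the last move before time $ih$, and let $r\in(0,h/2)$ and $\rho>1$. By \eqref{weights}, H\"older's inequality and the relation $P_{h'}=P_{h'-r}P_r$, we have
\begin{align}
\label{d1}
\E'[f_i(\xi_i)]&\le C\big(P_{h'}f_i^\rho(x)\big)^{1/\rho}\le C\big(\E'[P_rf_i^\rho(X_{ih-r})]\big)^{1/\rho},\\
\label{d2}
\E'\big[P_rf_i^{1/2}(X_{ih-r})\big]&\le C\big(P_{h'}f_i(x)\big)^{1/2}\le C\big(\E'[f_i(\xi_i)]\big)^{1/2}.
\end{align}
Choose $\rho$ such that $p/\rho>(1+\tau')/(1-\tau')$. We apply \eqref{upper} with exponent $p/\rho$ to the function equal to $P_rf_i^\rho$ at the times $ih-r$, and to zero at the other times. By Jensen's inequality, $\E[(P_rf_i^\rho)^{p/\rho}(B_{ih-r})]\le\E[f_i(B_{ih})^p]$, and the upper bound follows by averaging \eqref{d1} over $i$ and $r$.

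Similarly, choose $p_0\in(0,1)$ with $\Lambda(p_0)>\kappa$, and apply \eqref{lower} to $P_rf_i^{1/2}$. Since $\E[(P_rf_i^{1/2})^{p_0}(B_{ih-r})]\ge\E[f_i(B_{ih})^{p_0/2}]$, the lower bound with $q=p_0/2$ follows from \eqref{d2}.
\end{Proof}

\section{Rate of convergence}
\label{s4}
In this section we take $\tau':=(1+\tau)/2$ and $p:=2(1+\tau')/(1-\tau')$. With $q$ as in Proposition~\ref{discrete}, we let
\[
\lambda:=q/p\in(0,1/2),\qquad\alpha:=\lambda/16 .
\]
These numbers depend only on $\tau$. We start with the case $F=F(y,z,\gamma)$, $b=0$, $\sigma=I_d$, in which one step of the scheme acts on functions on $\real^d$ by
\[
S_h\varphi:=P_h\varphi+hF({\cal D}_h\varphi),\qquad{\cal D}_h\varphi:=(P_h\varphi,\nabla P_h\varphi,D^2P_h\varphi).
\]
The next proof combines the adjoint method of \citet{evans} with an estimate on a small power of the third derivatives. Estimates of this kind go back to \citet{lin}, and their use for rates of convergence to \citet{cs}.

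\begin{prop}
\label{block}
Let $F=F(y,z,\gamma)$ satisfy Assumption~\ref{hyp}, and let $\varphi$ be $L$-Lipschitz with $|\varphi|\le L$, $L\ge1$. For $nh\le T$ we have
\[
\big\|S_h^n\varphi-S_{h/2}^{2n}\varphi\big\|_\infty\le CL\sqrt{dnh}\;n^{-4\alpha}.
\]
\end{prop}
\begin{Proof}
By translation, it suffices to bound the difference at the origin. By mollification and \eqref{lin}, we may assume that $F$ and $\varphi$ are $C^1$. We write $P:=P_{h/2}$.

\smallskip\noindent{\em Step 1: interpolation.} For $\theta\in[0,1]$, let $u_n:=\varphi$ and
\[
u_i:=(1-\theta)S_hu_{i+1}+\theta S_{h/2}^2u_{i+1},\qquad i=0,\ldots,n-1.
\]
Let ${\cal L}_i$ be the derivative of this map at $u_{i+1}$. As in \eqref{lin}, the derivative of $S_h$ is the transition operator of a move, multiplied by a factor $1+hc_0(x)$. Removing these factors from ${\cal L}_i$ gives the Markov transition operator ${\cal Q}_i$ of a chain $(\xi_i)$, which makes two moves with probability $\theta$. We have $|{\cal L}_iv-{\cal Q}_iv|\le Ch{\cal Q}_i|v|$, also for vector-valued $v$. Since $S_h$ commutes with translations,
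\[
\nabla u_i={\cal L}_i\nabla u_{i+1},\qquad\partial_\theta u_i={\cal L}_i\partial_\theta u_{i+1}+R_i,\qquad R_i:=S_{h/2}^2u_{i+1}-S_hu_{i+1}.
\]
Writing $\langle f\rangle:=n^{-1}\sum_{i<n}\E[f_i(\xi_i)]$, and using \eqref{lin} to bound $u_i$, we deduce that
\begin{equation}
\label{apriori}
|u_i|+|\nabla u_i|\le CL,\qquad|{\cal Q}_i\nabla u_{i+1}-\nabla u_i|\le CLh,\qquad|\partial_\theta u_0(0)|\le Cn\langle|R|\rangle .
\end{equation}

\smallskip\noindent{\em Step 2: local error.} Let $\Gamma_i:=D^2Pu_{i+1}$, $M_i:=(P\|\Gamma_i\|_F^2)^{1/2}$, and
\[
O_{r,i}(x):=\E\big[\|\Gamma_i(x+\sqrt{h/2}\,G)-P\Gamma_i(x)\|_\op^r\big]^{1/r}.
\]
With $J:={\cal D}_{h/2}u_{i+1}$ and $f:=F(J)$, we have ${\cal D}_hu_{i+1}=PJ$ and
\[
R_i=\frac h2\big(Pf-F(PJ)\big)+\frac h2\left(F\Big(PJ+\frac h2{\cal D}_{h/2}f\Big)-F(PJ)\right).
\]
The function $F$ is $C$-Lipschitz for the norm $|y|+|z|+\|\gamma\|_\op$. Applying the Gaussian Poincar\'e inequality to the first two components of $J$, we get
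\[
o(x):=\big\|f(x+\sqrt{h/2}\,G)-F(PJ(x))\big\|_{L^{3/2}}\le CO_{3/2,i}(x)+C\sqrt h\,(L+M_i(x)).
\]
For a unit vector $e$, the variables $e\cdot G$ and $(e\cdot G)^2-1$ are centered and bounded in $L^3$. Hence
\[
|Pf-F(PJ)|+\sqrt h\,|\nabla Pf|+h\|D^2Pf\|_\op\le Co .
\]
As $|Pf|\le C(L+M_i)$, we conclude that
\begin{equation}
\label{local}
|R_i|\le ChO_{3/2,i}+Ch^{3/2}(L+M_i).
\end{equation}

\smallskip\noindent{\em Step 3: second derivatives.} By \eqref{weights}, ${\cal Q}_i$ dominates $cP_h$. Conditioning on the first half of the Brownian increment and using Bessel's inequality on the second half, we find
\[
{\cal Q}_i|\nabla u_{i+1}|^2-|{\cal Q}_i\nabla u_{i+1}|^2\ge c\big(P_h|\nabla u_{i+1}|^2-|P_h\nabla u_{i+1}|^2\big)\ge\frac{ch}2M_i^2 .
\]
By \eqref{apriori}, the left-hand side is at most ${\cal Q}_i|\nabla u_{i+1}|^2-|\nabla u_i|^2+CL^2h$. Summing along the chain gives
\begin{equation}
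\label{energy}
\langle M^2\rangle\le\frac{CL^2}{nh}.
\end{equation}

\smallskip\noindent{\em Step 4: third derivatives.} Fix $j\in\{1,\ldots,d\}$ and a sign $\pm$. Let $m_i(y)$ be the positive part of the largest eigenvalue of $\pm\partial_j\Gamma_i(y)$, with a measurable unit eigenvector $e(y)$, and let $f_i^{j,\pm}:=Pm_i$. We modify ${\cal Q}_i$ as follows: when the second of two moves starts at a point $y$ with $m_i(y)>0$, we add $\frac12(\tau'-\tau)e(y)e(y)^\top$ to its matrix $A$. This defines the transition operators ${\cal Q}'_i$ of another chain $(\xi_i')$. Since the first move dominates $cP$, we have
\[
\pm({\cal Q}_i'-{\cal Q}_i)\partial_ju_{i+1}\ge c\theta hf_i^{j,\pm},
\]
and therefore $\pm({\cal Q}'_i\partial_ju_{i+1}-\partial_ju_i)\ge c\theta hf_i^{j,\pm}-CLh$ by \eqref{apriori}. Summing along $\xi'$ shows that
\[
\frac1n\sum_{i=0}^{n-1}\E\big[f_i^{j,\pm}(\xi_i')\big]\le\frac{CL}{\theta nh}.
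\]
We now apply the upper bound of Proposition~\ref{discrete} to $\xi$, and its lower bound to $\xi'$. As $\lambda p=q$,
\[
\big\langle(f^{j,\pm})^\lambda\big\rangle\le C\left(\frac1n\sum_{i=0}^{n-1}\E\big[f_i^{j,\pm}(B_{ih})^q\big]\right)^{1/p}\le C\left(\frac L{\theta nh}\right)^\lambda .
\]
The Maurey--Pisier inequality, see Theorem~2.2 in \citet{pisier}, states that $\E\|\Psi(G)-\E\Psi(G)\|\le\frac\pi2\E\|\sum_j\widetilde G^j\partial_j\Psi(G)\|$ for any norm, where $\widetilde G$ is an independent copy of $G$. It gives $O_{1,i}\le C\sqrt h\sum_{j,\pm}f_i^{j,\pm}$. By subadditivity of $x\mapsto x^\lambda$, we obtain
\begin{equation}
\label{third}
\langle O_1^\lambda\rangle\le Cd\left(\frac L{\theta n\sqrt h}\right)^\lambda .
\end{equation}

\smallskip\noindent{\em Step 5: conclusion.} We have $O_1\le O_2\le2M$ and $O_{3/2}\le O_1^{1/3}O_2^{2/3}\le O_1^{\lambda/2}O_2^{1-\lambda/2}$. By the Cauchy--Schwarz inequality, \eqref{energy} and \eqref{third},
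\[
\langle O_{3/2}\rangle\le\langle O_1^\lambda\rangle^{1/2}\langle O_2^{2-\lambda}\rangle^{1/2}\le\frac{CL\sqrt d}{\sqrt{nh}}(\theta\sqrt n)^{-\lambda/2}.
\]
From \eqref{apriori}--\eqref{energy} we get $|\partial_\theta u_0(0)|\le CL\sqrt{dnh}\,(\theta\sqrt n)^{-\lambda/2}+CL\sqrt h$. It remains to integrate over $\theta\in(0,1)$, and to note that $\sqrt h\le\sqrt{nh}\,n^{-\lambda/4}$.
\end{Proof}

We now treat general path-dependent coefficients.

\begin{theorem}
\label{rate}
Under Assumption~\ref{hyp}, for $h=T/N$ satisfying \eqref{small} we have
\[
|u^h(0,x_0)-u^{h/2}(0,x_0)|\le C\sqrt d\,h^\alpha,
\]
where $\alpha>0$ depends only on $\tau$, and $C$ only on $K,T,\tau$. Consequently, whenever \eqref{conv} holds,
\[
|u^h(0,x_0)-u(0,x_0)|\le C\sqrt d\,h^\alpha .
\]
\end{theorem}
\begin{Proof}
Let $n:=\lceil N^{1-4\alpha}\rceil$ and $\delta:=nh\in[TN^{-4\alpha},2TN^{-4\alpha}]$. Choose grid points $0=s_0<\cdots<s_l=T$ with $\delta\le s_{j+1}-s_j\le2\delta$, and let $\widetilde X$ be the Euler path on this coarse grid. It is a function of the increments $\Delta_j:=B_{s_j}-B_{s_{j-1}}$.

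Consider the scheme \eqref{scheme} in which $g(X^\pi)$ is replaced by $g(\widetilde X)$, and $F(ih,X^\pi,\cdot)$ by $F(s_j,\widetilde X,\cdot)$ for $ih\in[s_j,s_{j+1})$. By backward induction, its value at time $s_j$ is a function $U_j^h(\Delta_1,\ldots,\Delta_j)$ bounded by $R$, and
\begin{equation}
\label{frozen}
U_j^h(\Delta_1,\ldots,\Delta_j)=S_h^{(s_{j+1}-s_j)/h}\big[U_{j+1}^h(\Delta_1,\ldots,\Delta_j,\cdot)\big](0),
\end{equation}
where $S_h$ is built from $F(s_j,\widetilde X,\cdot)$. We show in Appendix~\ref{app} that every law $\Q$ as in Lemma~\ref{stab} satisfies
\begin{equation}
\label{euler1}
\E^\Q\Big[\|X^\pi-\widetilde X\|+\max_{j}\max_{ih\in[s_j,s_{j+1})}{\bf d}\big((ih,X^\pi),(s_j,\widetilde X)\big)\Big]\le C\sqrt d\,\delta^{1/4}.
\end{equation}
We also show that, if $\widetilde X'$ is obtained by changing the single increment $\Delta_j$ into $\Delta_j'$, then
\begin{equation}
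\label{euler2}
\E^\Q_{s_j/h}\big[\|\widetilde X-\widetilde X'\|\big]\le C|\Delta_j-\Delta_j'|.
\end{equation}
By Lemma~\ref{stab} and \eqref{euler1} we have $|u^h(0,x_0)-U_0^h|\le C\sqrt d\,N^{-\alpha}$. The same holds with $h/2$ in place of $h$, keeping the same coarse grid. By Lemma~\ref{stab} and \eqref{euler2}, $U_j^h$ is $C$-Lipschitz in its last variable. Hence \eqref{frozen}, \eqref{lin} and Proposition~\ref{block} give
\[
\big\|U_j^h-U_j^{h/2}\big\|_\infty\le e^{2K\delta}\big\|U_{j+1}^h-U_{j+1}^{h/2}\big\|_\infty+C\sqrt{d\delta}\,n^{-4\alpha}.
\]
Since $U_l^h=U_l^{h/2}$, $l\le T/\delta$ and $16\alpha\le1$, we obtain
\[
\big|U_0^h-U_0^{h/2}\big|\le C\sqrt d\,\delta^{-1/2}n^{-4\alpha}\le C\sqrt d\,N^{-2\alpha+16\alpha^2}\le C\sqrt d\,N^{-\alpha}.
\]
This proves the first bound. The second one follows by summing it over $h,h/2,h/4,\ldots$
\end{Proof}
The exponent $\alpha$ produced by this proof is small, and we do not claim that it is optimal. The borderline case $\tau=1$ is not covered.

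\section{Deep learning error bound}
\label{s5}
We consider Algorithm~4.1 of \citet{np}, to which we add the projection $\Pi$ onto the interval $[-R,R]$ that contains the exact values $Y_i$.

\begin{algo}
\label{algo}
\begin{enumerate}[i)]
\item Set $\widehat{\cal V}_N:=g(X^\pi)$.
\item For $i=N-1,\ldots,0$:
\begin{enumerate}[a)]
\item fit networks $({\cal Y}_i,{\cal Z}_i,\gamma_i)$, which take as input the path up to time $ih$, to the target $\widehat{\cal V}_{i+1}H_{i+1}$ by least squares;
\item set $\widehat{\cal V}_i:=\Pi\big({\cal Y}_i+hF(ih,X^\pi,{\cal Y}_i,{\cal Z}_i,\gamma_i)\big)$.
\end{enumerate}
\end{enumerate}
\end{algo}
As in that paper, the quality of the training is measured by the total excess loss
\[
\varepsilon:=\sum_{i=0}^{N-1}\E\Big[\big|({\cal Y}_i,{\cal Z}_i,\gamma_i)-\E_i\big[\widehat{\cal V}_{i+1}H_{i+1}\big]\big|^2\Big],
\]
with the Frobenius norm on the last component. In what follows, the networks can be arbitrary Borel functions.

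\begin{definition}
The algorithm has memory $m$ if there are indices $0<j_1<\cdots<j_m<N$ such that, for each $i$, the quantities used at step $i$ depend only on $B_{ih}$ and on the $B_{j_kh}$ with $j_k\le i$. These quantities are $({\cal Y}_i,{\cal Z}_i,\gamma_i)$ and $F(ih,X^\pi,\cdot)$ for $i<N$, and $g(X^\pi)$ for $i=N$.
\end{definition}
This always holds with $m=N-1$. When $b$ and $\sigma$ are constant, it holds with $m=0$ for Markovian data and networks, and with a fixed $m$ when they monitor the path at $m$ grid dates.

\begin{theorem}
\label{deep}
Under Assumption~\ref{hyp}, let $p\ge2$ satisfy $p>(1+\tau)/(1-\tau)$. There exist $C$ and $h_0>0$, depending only on $K,T,\tau,p$, such that if $h\le h_0$ and Algorithm~\ref{algo} has memory $m$, then
\begin{equation}
\label{deepbound}
\max_{0\le i\le N}\E\big[|\widehat{\cal V}_i-Y_i|^p\big]\le\left(\frac{CN}{m+1}\right)^{(m+1)(p-1)}\varepsilon .
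\end{equation}
\end{theorem}
\begin{Proof}
Choose $\tau'>\tau$ such that $p>(1+\tau')/(1-\tau')$, and $h_0$ according to \eqref{small}. Let
\[
e_i:=\min\Big(2R,\big|{\cal Y}_i+hF(ih,X^\pi,{\cal Y}_i,{\cal Z}_i,\gamma_i)-\mathbb T_i\widehat{\cal V}_{i+1}\big|\Big).
\]
Since $F$ is Lipschitz and $p\ge2$, we have $\sum_i\E[e_i^p]\le C\varepsilon$. As $\Pi Y_i=Y_i$, Lemma~\ref{stab} applies and gives
\[
|\widehat{\cal V}_i-Y_i|\le e^{KT}\E_i^\Q\Bigg[\sum_{j=i}^{N-1}e_j\Bigg].
\]
Let $j_0:=0$, $j_{m+1}:=N$ and $n_k:=j_{k+1}-j_k$. For $j_k\le j<j_{k+1}$, the variable $e_j$ is a function of $B_{jh}$ and $B_{j_1h},\ldots,B_{j_kh}$. We apply Proposition~\ref{discrete} conditionally on the first $j_k$ increments, and find
\[
\E^\Q_{j_k}\Bigg[\sum_{j_k\le j<j_{k+1}}e_j\Bigg]\le Cn_k^{1-1/p}\Psi,\qquad\Psi:=\Bigg(\E_{j_k}\Bigg[\sum_{j_k\le j<j_{k+1}}e_j^p\Bigg]\Bigg)^{1/p}.
\]
Here, $\Psi$ is a function of $B_{j_1h},\ldots,B_{j_kh}$. The same proposition, with a single nonzero function $f_i$, shows that
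\[
\E^\Q_{j_{k-1}}[\Psi]\le Cn_{k-1}^{1-1/p}\big(\E_{j_{k-1}}[\Psi^p]\big)^{1/p}.
\]
We iterate this bound down to step $i$, starting at $i$ the block that contains it, and we sum over $k$. This gives
\[
|\widehat{\cal V}_i-Y_i|^p\le C^{m+1}(m+1)^{p-1}(n_0\cdots n_m)^{p-1}\E_i\Bigg[\sum_{j=i}^{N-1}e_j^p\Bigg].
\]
We conclude by taking expectations, using $m+1\le2^{m+1}$ and $n_0\cdots n_m\le(N/(m+1))^{m+1}$.
\end{Proof}
For $\tau<1/3$ and $m=0$ the mean square error is at most $CN\varepsilon$, as in the semilinear case. For $m=N-1$ the factor is $C^N$, with $C$ independent of $d$. Combining Theorems~\ref{rate} and~\ref{deep}, under \eqref{conv} we have
\[
\big|u(0,x_0)-\widehat{\cal V}_0\big|\le C\sqrt d\,N^{-\alpha}+\left(\frac{CN}{m+1}\right)^{(m+1)(1-1/p)}\varepsilon^{1/p}.
\]
For fixed $m$, a given accuracy is therefore reached with $N$ and $1/\varepsilon$ polynomial in the dimension and in the inverse accuracy. We do not address the cost of training networks to such a loss.

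\section{Examples}
\label{s6}
\subsection{Radial diffusions}
The example used for Theorem~\ref{main}-$ii)$ relies on Gaussian tails. The classical radial example, see \citet{pucci}, shows that the same exponents are forced by local behavior in high dimension. Let $\Lambda(a_0)=\kappa$, and let $X$ have the diffusion matrix $I_d+(a_0-1)xx^\top/|x|^2$. Then $|X|/\sqrt{a_0}$ is a Bessel process of dimension $d':=1+(d-1)/a_0$. For $f={\bf1}_{\{t\ge T/2,\,|x|\le r\}}$ and $r\to0$, the two sides of \eqref{upper}--\eqref{lower} are of order $r^{d'}$ and $r^{d/p}$. Thus \eqref{upper} requires $p\ge d/d'$ and \eqref{lower} requires $p\le d/d'$, where $d/d'\to a_0$ as $d\to\infty$.

\subsection{Memory and loss exponent}
Let $d=1$, $b=0$, $\sigma=1$, $g=0$ and $F=\tau\gamma$, so that $Y_i=0$. Given an event $E$ determined at time $T-h$, take $({\cal Y}_{N-1},{\cal Z}_{N-1},\gamma_{N-1})=({\bf1}_E,0,0)$, and let all other regressions be exact. Then
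\[
\varepsilon=\mathbb P(E),\qquad\widehat{\cal V}_0=\Q(E),
\]
where under $\Q$ the $G_i$ are independent with density $1-\tau+\tau x^2$ with respect to $N(0,1)$, and variance $1+2\tau$.

For $E=\{\sum_{i<N}G_i^2\ge(1+\tau)N\}$ we have $\Q(E)\to1$ and $\mathbb P(E)\le e^{-cN}$. The exponential factor in \eqref{deepbound} is therefore unavoidable when $m=N-1$.

For $E=\{B_{T-h}\ge\sqrt TN^{1/8}\}$ the memory is $0$. By Cram\'er's moderate deviation theorem, $\log\mathbb P(E)\sim-N^{1/4}/2$ and $\log\Q(E)\sim-N^{1/4}/(2+4\tau)$. Hence no bound $|\widehat{\cal V}_0-Y_0|^p\le CN^C\varepsilon$ can hold for $p<1+2\tau$. In particular, the mean square error is not controlled in this way when $\tau>1/2$. For the discrete scheme, Theorem~\ref{deep} leaves open the exponents between $1+2\tau$ and $(1+\tau)/(1-\tau)$.

\subsection{The trace condition}
\label{tracecond}
The monotonicity condition is stated as $F_\gamma\le I_d$ in \citet{np}, following \citet{ftw}. For $d\ge2$, it has to be read as a bound on the trace. Indeed, let $b=0$, $\sigma=I_d$ and $F=(\tau/d)\tr\gamma$ with $1<\tau\le d$. Then $0\le F_\gamma\le I_d$, and
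\[
u^h(0,x_0)=\E\Bigg[g(X^\pi)\prod_{i=1}^N\zeta(G_i)\Bigg],\qquad\zeta(x)=1-\tau+\frac\tau d|x|^2 .
\]
Since $\E|\zeta(G)|>1$, there is a Lipschitz function $\varphi$ with $|\varphi|\le1$ and $\rho:=\E[\varphi(G)\zeta(G)]>1$. The functional $g_N(\omega):=\prod_{i\le N}\varphi((\omega_{ih}-\omega_{(i-1)h})/\sqrt h)$ has bounded Lipschitz norm $O(N^{3/2})$, and it yields $u^h(0,x_0)=\rho^N$. By the Banach--Steinhaus theorem, there is a bounded Lipschitz $g$ for which $u^h(0,x_0)$ is unbounded as $h\to0$.

\appendix
\section{Appendix}
\label{app}
\begin{Proof}[Proof of Lemma~\ref{partial}]
We use Kantorovich duality in the form of Theorem~5.10-$(iii)$ in \citet{villani}: for a continuous nonnegative cost, bounded by a sum of integrable functions of each variable, the primal and dual problems have solutions and the same value. For equal masses this gives the lemma with $U=\real^d$, after the two transforms performed below. By symmetry, we may thus assume that $\mu(\real^d)<\nu(\real^d)$.

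As in \citet{cm}, we give the missing mass to an isolated point $*$, whose cost to any $y$ is zero. Let $\hat\pi$ be an optimal plan for this problem and $\pi$ its restriction to $\real^d\times\real^d$, which is a minimizer for $W(\mu,\nu)$. Let $(\phi_0,\chi_0)$ be optimal potentials, normalized by $\phi_0(*)=0$, so that $\chi_0\le0$. We set
\[
\phi(x):=\inf_y\left(\frac{|x-y|^2}2-\chi_0(y)\right),\qquad\chi(y):=\inf_x\left(\frac{|x-y|^2}2-\phi(x)\right).
\]
Then $\phi\ge\max(\phi_0,0)$ and $\chi_0\le\chi\le-\phi\le0$. With $\phi(*):=0$, the pair $(\phi,\chi)$ is again feasible and optimal. The functions $|x|^2/2-\phi$ and $|y|^2/2-\chi$ are convex and finite a.e., hence finite everywhere.

The dual constraint is an equality $\hat\pi$-a.e. This gives $ii)$, since both potentials are differentiable a.e. It also shows that the mass coming from $*$ is sent to $\{\chi=0\}$. Part $i)$ follows by integrating $\phi(x)+\chi(y)\le|x-y|^2/2$ against any competitor and using $\chi\le0$.

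Let $U:=\{\chi<0\}$. Outside $U$ we have $0\le\phi\le-\chi=0$. Such points are minima of $\phi$ and maxima of $\chi$, so by $ii)$ we have $x=y$ for $\pi$-a.e. $(x,y)$ outside $U\times U$. The first marginal of $\pi$ is $\mu$. Its second marginal is at most $\nu$, with equality on $U$. This yields $iii)$ and $iv)$.
\end{Proof}

\begin{Proof}[Proof of Lemma~\ref{test}]
Let $\Phi:=|x|^2/2-\phi$, and let $\Phi_n$ be the supremum of the affine functions supporting $\Phi$ at points of the ball $\{|x|\le n\}$. The functions $\Phi_n$ are convex and Lipschitz, agree with $\Phi$ on this ball, and increase to $\Phi$. Let $\phi_n:=|x|^2/2-\Phi_n$ and $A_n:=I_d-{\bf1}_{\{|x|<n\}}D^2\Phi$. The distributional Hessian of a convex function dominates its Alexandrov Hessian, so that $D^2P_\eta\phi_n\le P_\eta A_n$. We apply \eqref{adm} to $P_\eta\phi_n$. As ${\cal M}$ is nondecreasing and convex, we get
\[
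\int\phi_n\,d\mu_t\le\int\phi_n\,d\mu_s+\frac12\int_s^t\int{\cal M}(A_n)d\mu_r\,dr .
\]
As $n\to\infty$, $\phi_n$ decreases to $\phi$ and ${\cal M}(A_n)\le{\cal M}(I_d)$ decreases to ${\cal M}(D^2\phi)$. The same inequality thus holds for $\phi$, and it shows that $\phi\in L^1(\mu_s)$. Finally, by Fatou's lemma applied to ${\cal M}(I_d)-{\cal M}(D^2\phi)\ge0$ and the continuity of the densities, $r\mapsto\int{\cal M}(D^2\phi)d\mu_r$ is upper semicontinuous.
\end{Proof}

\begin{Proof}[Proof of \eqref{euler1} and \eqref{euler2}]
Under $\Q$, the increment $\sqrt hG_{i+1}$ has conditional mean $h\beta_i$ with $|\beta_i|^2\le2K$. By \eqref{weights}, $\E_i^\Q[|\sigma_iG_{i+1}|^r]\le C\|\sigma_i\|_F^r$ for adapted matrices $\sigma_i$ and $r=2,4$. The constants in Burkholder's inequality do not depend on the dimension, see \citet{burkholder}. Hence, for adapted $b_i,\sigma_i$ and $r=2,4$,
\begin{equation}
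\label{bdg}
\E^\Q\Bigg[\max_{i_0<k\le i_1}\Bigg|\sum_{i=i_0}^{k-1}\big(b_ih+\sigma_i\sqrt hG_{i+1}\big)\Bigg|^r\Bigg]\le C((i_1-i_0)h)^{r/2-1}h\sum_{i=i_0}^{i_1-1}\E^\Q\big[|b_i|^r+\|\sigma_i\|_F^r\big].
\end{equation}
Let $\varpi$ be the largest oscillation of $X^\pi$ on an interval $[s_j,s_{j+1}]$. Applying \eqref{bdg} with $r=4$ on each of these intervals gives $\E^\Q[\varpi^4]\le Cd^2\delta$. Next, let $\rho_j:=\max_{k\le j}|X^\pi_{s_k}-\widetilde X_{s_k}|$. We have $\|X^\pi-\widetilde X\|\le\varpi+\rho_l$, and
\[
{\bf d}\big((ih,X^\pi),(s_j,\widetilde X)\big)\le\sqrt{2\delta}+\varpi+\rho_j,\qquad ih\in[s_j,s_{j+1}).
\]
By Assumption~\ref{hyp}-$i)$ and \eqref{bdg} with $r=2$,
\[
\E^\Q[\rho_j^2]\le C\big(\delta+\E^\Q[\varpi^2]\big)+C\delta\sum_{k<j}\E^\Q[\rho_k^2].
\]
Gronwall's lemma gives $\E^\Q[\rho_l^2]\le Cd\sqrt\delta$, and \eqref{euler1} follows.

For \eqref{euler2}, let $\rho_k':=\max_{k'\le k}|\widetilde X_{s_{k'}}-\widetilde X'_{s_{k'}}|$. We have $\rho_j'\le K|\Delta_j-\Delta_j'|$ since $\|\sigma\|_\op\le K$. Conditionally on the increments up to time $s_j$, \eqref{bdg} gives $\E^\Q[(\rho'_k)^2]\le C(\rho_j')^2+C\delta\sum_{j\le k'<k}\E^\Q[(\rho'_{k'})^2]$ for $k>j$, and we conclude again by Gronwall's lemma.
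\end{Proof}

\end{document}
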